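# Optimal distributed proximal gradient algorithm for non-convex regularizers over time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the communication complexity of distributed composite optimization when both the smooth costs and the regularizer are non-convex. The regularizer may be any proper lower semicontinuous function that is bounded below, so its proximal operator may be discontinuous. Suppose that $m$ agents communicate over a time-varying network with mixing time $\tau$, and that the regularizer separates over blocks of at most $d$ coordinates. We prove that finding an $\varepsilon$-critical point takes
$$\Theta\Big(\tau\,\log\big(2\min\{m,d\}\big)\,\frac{L\Delta}{\varepsilon^2}\Big)$$
communication rounds, apart from an additive warm-up. Here $L$ is the smoothness constant and $\Delta$ is the initial gap. Thus $\ell_0$, $\ell_p$ and integer regularizers cost no more than convex ones, while general regularizers require an extra factor $\log m$. The algorithm combines multi-step consensus with a random step-size and shared random rounding. The lower bound holds for all randomized algorithms, with messages of unlimited size.

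## I. Introduction

Sparse estimation, low-rank recovery and the training of quantized models lead to objectives that add a non-convex regularizer to a smooth loss. When the data are spread over a network, agents usually alternate between averaging with their neighbors and applying the proximal operator. This works for convex regularizers because nearby inputs give nearby proximal points. Hard thresholding and quantization lack that property: agents whose inputs almost agree can be sent far apart.

On one machine, non-convexity of the regularizer does not affect the rate. The proximal gradient method retains its descent property [1], [2] and approaches its fixed points, which are the usual target in sparse optimization [3]. It needs $O(L\Delta/\varepsilon^2)$ gradient evaluations, and this is optimal even without a regularizer [4].

Over time-varying networks, Jiang, Zeng, Sun and Chen [5] treated non-convex costs with a convex regularizer, using the multi-step consensus of [6]. Their bound on the mean squared step corresponds to $O(\varepsilon^{-4})$ rounds. Tracking methods cover convex and weakly convex regularizers [7]–[10] and smooth manifold constraints [11], where the proximal operator is Lipschitz on the relevant region. Zeng and Yin [12] allow general non-convex regularizers, but obtain critical points of a penalized problem. Patterson, Eldar and Keidar [13] handle a sparsity constraint by letting one agent threshold on behalf of all. For general Lipschitz losses, [14] obtains $(\delta,\varepsilon)$-Goldstein points in a number of rounds of order $\delta^{-1}\varepsilon^{-3}$.

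The standard lower bounds split a chain of coordinates between two distant parts of the network [15]–[18]; see [19] for non-uniformly convex costs. For smooth non-convex problems over time-varying networks, this gives order $\tau L\Delta/\varepsilon^2$ [17]. It was not known, to our knowledge, whether this rate is attainable with an arbitrary regularizer.

This paper makes two contributions.

- We give an algorithm that uses $O(\tau\log(2\min\{m,d\})L\Delta/\varepsilon^2)$ rounds and the optimal number of gradients. For coordinatewise regularizers, it attains the rate of smooth problems. The key fact is that the root mean square length of a proximal step with a random step-size is Lipschitz in the input, for every regularizer.
- We prove a matching lower bound for all $m\ge2$, $d$ and $\tau$. It separates non-convex from convex regularizers. In the hard instance, a quantization penalty makes each useful point reveal whose data produced it. Only agents far from those data can then supply the next direction.

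Shared random rounding comes from replicable algorithms [20], and random partitions with a variable scale come from [21]. The lower bound uses the randomly rotated chains of [4]. Its tracing step is inspired by fingerprinting arguments such as [22].

Section II collects preliminaries. Section III states the problem and the algorithm, and Section IV proves both bounds. Section V gives an example, and Section VI concludes.

## II. Preliminaries

### A. Mathematical notations & graph theory

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A bar denotes an average over agents. The letter $C$ denotes absolute constants that may change from line to line. If $a$ is uniform on the unit sphere of $\mathbb R^k$ and $\|s\|\le1$, then [23, Lemma 2.2]
$$\Pr(\langle a,s\rangle\ge\delta)\le e^{-k\delta^2/2}\qquad(\delta>0).\tag{1}$$

In round $t=1,2,\dots$, the agents communicate over a graph $\mathcal G(t)$, and this sequence is fixed in advance. The nonnegative weight matrix $A(t)$ is supported on the edges and the diagonal. We write $\Phi(t,s)=A(t)\cdots A(s)$ and $J=\mathbf 1\mathbf 1'/m$. A set of agents *reaches* $j$ during an interval of rounds if it contains $j$, or if a message can be relayed from it to $j$ with at most one hop per round.

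### B. Proximal Operator

Let $h$ be proper, lower semicontinuous and bounded below. For $a>0$, the set
$$\operatorname{Prox}_{a,h}(v)=\operatorname*{argmin}_z\Big\{h(z)+\frac1{2a}\|z-v\|^2\Big\}$$
is nonempty and compact. We denote its lexicographically smallest element by $\operatorname{prox}_{a,h}(v)$. Let $\partial h$ be the limiting subdifferential. For $x\in\operatorname{dom}h$, the level proximal subdifferential [24] is
$$\partial^a h(x)=\Big\{s:\ h(z)\ge h(x)+\langle s,z-x\rangle-\frac1{2a}\|z-x\|^2\ \text{ for all }z\Big\}.$$
The next facts are immediate from the definitions.

**Proposition 2.1.**

(a) $x\in\operatorname{Prox}_{a,h}(v)$ if and only if $(v-x)/a\in\partial^ah(x)$.

(b) If $a\ge\alpha$, then $\partial^ah(x)\subset\partial^\alpha h(x)\subset\partial h(x)$. The three sets coincide when $h$ is convex.

## III. Problem Description and Distributed Solver

The agents solve
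$$\min_{x\in\mathbb R^n}f(x)=g(x)+h(x),\qquad g=\frac1m\sum_{i=1}^mg_i.\tag{2}$$
Only agent $i$ can evaluate $g_i$, and all agents know $h$.

**Assumption 3.1.**

(a) Each $\nabla g_i$ is $L$-Lipschitz.

(b) $h(x)=\sum_lh_l(x^l)$, where the $x^l$ partition the coordinates into blocks of size at most $d$. Each $h_l$ is proper, lower semicontinuous and bounded below.

(c) All agents start at a point $x_0$ with $f(x_0)-\inf f\le\Delta$.

**Remark 3.1.** Taking $d=n$ imposes no separability and includes rank constraints. The case $d=1$ includes $\ell_0$, $\ell_p$ with $0<p<1$, capped $\ell_1$ and integer constraints. The case $d=4$ includes 2:4 sparsity.

Fix $\alpha=1/(16L)$, and put
$$\Lambda=\log_2(2\min\{m,d\}),\qquad \zeta^2=\frac1m\sum_i\|\nabla g_i(x_0)-\nabla g(x_0)\|^2.$$
We use two measures of criticality:
$$r(x)=\operatorname{dist}\big(0,\nabla g(x)+\partial h(x)\big)\ \le\ r_\alpha(x)=\operatorname{dist}\big(0,\nabla g(x)+\partial^\alpha h(x)\big).$$
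The zeros of $r_\alpha$ are the fixed points of the set-valued proximal gradient map. The upper bound is proved for $r_\alpha$ and the lower bound for $r$, so each holds for both measures.

Let $\theta$ have density $\omega(\theta)=4\sin^2(2\pi\theta)$ on $[\frac12,1]$. For a block $l$ and a pair $w=(v,b)$ of vectors in that block, define
$$Z_l(\theta,w)=\operatorname{prox}_{\alpha/\theta,\,h_l}(v-b/\theta),\qquad \sigma_l(w)^2=\int_{1/2}^1\|Z_l(\theta,w)-v\|^2\omega(\theta)\,d\theta .$$
Thus $Z_l(\theta,w)$ minimizes
$$F(\theta,w,z)=\alpha h_l(z)+\langle b,z-v\rangle+\frac\theta2\|z-v\|^2.\tag{3}$$

Next we round $w$ on the scale of $\sigma_l(w)$. Let $\kappa=1/128$. Let $\upsilon$ and the entries of $\xi$ be independent and uniform on $[0,1]$. Define
$$\mathcal R_l(w)=\mu\big(\lfloor w/\mu-\xi\rfloor+\xi\big),\qquad \log_2\mu=\upsilon+\Big\lfloor\log_2\frac{\kappa\sigma_l(w)}{\sqrt{2d}}-\upsilon\Big\rfloor,\tag{4}$$
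with $\mathcal R_l(w)=w$ if $\sigma_l(w)=0$. Since $w$ has at most $2d$ entries,
$$\|\mathcal R_l(w)-w\|\le\kappa\sigma_l(w).\tag{5}$$
We write $Z$ and $\mathcal R$ for these maps applied to every block.

For $k=0,1,\dots$, agent $i$ performs
$$
\begin{aligned}
q_{i,k}&=b_{i,k-1}+\alpha\big(\nabla g_i(x_{i,k})-\nabla g_i(x_{i,k-1})\big),\\
w_{i,k}&=(v_{i,k},b_{i,k})=\sum_{j=1}^m\lambda_{ij,k}\,(x_{j,k},q_{j,k}),\\
\hat w_{i,k}&=(\hat v_{i,k},\hat b_{i,k})=\begin{cases}\mathcal R(w_{i,k}),&d<m,\\ w_{1,k},&d\ge m,\end{cases}\\
x_{i,k+1}&=Z(\theta_k,\hat w_{i,k}).
\end{aligned}\tag{6}
$$
Here $x_{i,0}=x_0$, and at $k=0$ the first line is replaced by $q_{i,0}=\alpha\nabla g_i(x_0)$. The variables $\theta_k,\upsilon_k,\xi_k$ are drawn independently at each iteration and are common to all agents.

The matrix $[\lambda_{ij,k}]$ is the transition matrix of the next $c\tau$ rounds. Here $c=\lceil C_*\Lambda\rceil$ for a sufficiently large absolute constant $C_*$, and $\tau$ is defined below. Iteration $0$ uses $c_0\tau$ additional warm-up rounds, where $c_0\ge0$ is an integer.

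**Assumption 3.2.** Each $A(t)$ is doubly stochastic, and $\|\Phi(t+\tau-1,t)-J\|\le\frac12$ for all $t$.

**Remark 3.2.** The network assumptions of [5] imply Assumption 3.2; see [25]. After $\tau\lceil\log_2(2m)\rceil$ rounds, every entry of the transition matrix is at least $1/(2m)$. Hence $w_{1,k}$ can be relayed exactly to all agents in that time. This branch of (6) follows the idea of [13]. In either branch, an iteration takes $O(\tau\Lambda)$ rounds, and each message consists of two vectors.

**Remark 3.3.** Evaluating $\sigma_l$ requires a one-dimensional integral that involves only $h_l$. We count it as exact local computation, as we do the proximal operator.

## IV. Main Result

We first analyze algorithm (6) and then prove that it is optimal. The first two lemmas concern one block, and we omit its index.

**Lemma 4.1.** The function $\sigma$ is $18$-Lipschitz.

*Proof.* Let $F_*(\theta,w)=\min_zF(\theta,w,z)$. The minimizers are bounded when $w$ is bounded and $\theta\in[\frac12,1]$, so $F_*$ is locally Lipschitz. With $z$ frozen at a minimizer, $F$ touches $F_*$ from above. Their derivatives therefore agree wherever that of $F_*$ exists.

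In particular, $\partial_\theta F_*=\frac12\|Z-v\|^2$ for almost every $\theta$. Since $\omega$ vanishes at both endpoints,
$$\sigma(w)^2=-2\int F_*(\theta,w)\,\omega'(\theta)\,d\theta.$$
Let $w(t)$ traverse a line at unit speed. For almost every $(\theta,t)$,
$$\partial_tF_*=\langle\dot b-\theta\dot v,\,Z-v\rangle-\langle b,\dot v\rangle.$$
The last term does not depend on $\theta$, and $\int\omega'=0$. Moreover, $\|\dot b-\theta\dot v\|\le\sqrt2$ and $\int(\omega')^2/\omega=16\pi^2$. Fubini's theorem and the Cauchy–Schwarz inequality give, for almost every $t$,
$$\Big|\frac{d}{dt}\sigma^2\Big|\le2\sqrt2\int\|Z-v\|\,|\omega'|\,d\theta\le8\sqrt2\,\pi\,\sigma.$$
Thus $\sqrt{\sigma^2+\delta}$ is $4\sqrt2\pi$-Lipschitz for every $\delta>0$. Let $\delta\to0$ and note that $4\sqrt2\pi<18$. ∎

The next lemma takes the place of nonexpansiveness.

**Lemma 4.2.** If $w$ and $w'$ are processed with the same $\theta,\upsilon,\xi$, then
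$$\mathbb E\|Z(\theta,\mathcal R(w))-Z(\theta,\mathcal R(w'))\|^2\le\kappa^2\big(\sigma(w)^2+\sigma(w')^2\big)+Cd^2\|w-w'\|^2.$$

*Proof.* Put $\delta=\|w-w'\|$, $\hat w=\mathcal R(w)$ and $\hat w'=\mathcal R(w')$. We may assume $\sigma:=\sigma(w)\ge\sigma':=\sigma(w')$. Conditionally on $\upsilon$ and $\xi$, the expected squared distance is at most
$$3\big(\sigma(\hat w)^2+\sigma(\hat w')^2+\|\hat w-\hat w'\|^2\big)\le C(\sigma^2+\delta^2),\tag{7}$$
by (5) and Lemma 4.1. This proves the claim if $\sigma\le36\delta$.

Suppose $\sigma>36\delta$. Then $\sigma'\ge\sigma-18\delta\ge\sigma/2$. The two meshes in (4) differ with probability at most $\log_2(\sigma/\sigma')\le C\delta/\sigma$. If both equal $\mu$, then $\mu>\kappa\sigma/(2\sqrt{2d})$, and the random shift separates $w$ from $w'$ with probability at most
$$\|w-w'\|_1/\mu\le4d\delta/(\kappa\sigma).$$
Hence $\Pr(\hat w\ne\hat w')\le Cd\delta/\sigma$. The outputs coincide when $\hat w=\hat w'$. By (7), the expectation is at most $Cd\delta\sigma\le\kappa^2\sigma^2+Cd^2\delta^2$. ∎

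For vectors $X_i$ held by the agents, write $[X_i]^2=\frac1m\sum_i\mathbb E\|X_i\|^2$. Define
$$P_k=[x_{i,k+1}-\hat v_{i,k}]^2,\qquad V_k=[x_{i,k}-\bar x_k]^2,\qquad W_k=[w_{i,k}-\bar w_k]^2,$$
$$U_k=[\hat w_{i,k}-w_{i,k}]^2,\qquad E_k=\big[\hat w_{i,k}-(x_{i,k},\alpha\nabla g(x_{i,k}))\big]^2.$$
These are finite, since each iterate is a bounded random variable.

**Proposition 4.1.** Under Assumptions 3.1 and 3.2, with $\Gamma=C\min\{m,d\}^2\ge1$,

(a) $U_k+V_{k+1}\le8\kappa^2P_k+\Gamma W_k$;

(b) $E_k\le3U_k+3W_k+6V_k$;

(c) $W_0\le4^{-c-c_0}\alpha^2\zeta^2$, and $W_k\le4^{-c}(V_k+2W_{k-1}+P_{k-1}+E_{k-1})$ for $k\ge1$.

*Proof.* (a) If $d\ge m$, then $V_{k+1}=0$ and $U_k=W_k+\mathbb E\|w_{1,k}-\bar w_k\|^2\le(m+1)W_k$.

Otherwise, let $\Sigma=\frac1m\sum_{i,l}\mathbb E\,\sigma_l(w_{i,k}^l)^2$. By (5), $U_k\le\kappa^2\Sigma$. Apply Lemma 4.2 to each block and each pair of agents in
$$V_{k+1}=\frac1{2m^2}\sum_{i,j}\mathbb E\|x_{i,k+1}-x_{j,k+1}\|^2.$$
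This gives $V_{k+1}\le\kappa^2\Sigma+Cd^2W_k$. Finally, $\theta_k$ is independent of $\hat w_{i,k}$, so
$$P_k=\frac1m\sum_{i,l}\mathbb E\,\sigma_l(\hat w_{i,k}^l)^2\ge(1-18\kappa)^2\Sigma\ge\Sigma/4.$$

(b) Double stochasticity and induction give $\bar w_k=\big(\bar x_k,\frac\alpha m\sum_j\nabla g_j(x_{j,k})\big)$. Therefore
$$\big[\bar w_k-(x_{i,k},\alpha\nabla g(x_{i,k}))\big]^2\le(1+2\alpha^2L^2)V_k\le2V_k.$$
The vector defining $E_k$ is the sum of this difference, $\hat w_{i,k}-w_{i,k}$ and $w_{i,k}-\bar w_k$.

(c) Every $\tau$ rounds reduce the squared disagreement by a factor of at least $4$. This proves the bound on $W_0$. For $k\ge1$, it gives
$$W_k\le4^{-c}\big(V_k+2W_{k-1}+2\alpha^2L^2[x_{i,k}-x_{i,k-1}]^2\big).$$
Now use $[x_{i,k}-x_{i,k-1}]^2\le2P_{k-1}+2E_{k-1}$. ∎

The average $\bar x_k$ may lie outside $\operatorname{dom}h$. We therefore prove descent along the sequence of each agent.

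**Theorem 4.1.** Under Assumptions 3.1 and 3.2, algorithm (6) satisfies, for every $T\ge1$,
$$\frac1{mT}\sum_{k=1}^T\sum_{i=1}^m\mathbb E\Big(r_\alpha(x_{i,k})^2+L^2\|x_{i,k}-\bar x_k\|^2\Big)\le\frac{C(L\Delta+4^{-c_0}\zeta^2)}T.\tag{8}$$
Almost surely, $\|x_{i,k}-\bar x_k\|\to0$ and every cluster point $x^*$ satisfies $r_\alpha(x^*)=0$.

If $\varepsilon^2\le L\Delta$ and $c_0=\lceil\log_2(2+\zeta/\varepsilon)\rceil$, the left side of (8) is at most $\varepsilon^2$ after $O(L\Delta/\varepsilon^2)$ gradient evaluations per agent and
$$O\Big(\tau\Lambda\frac{L\Delta}{\varepsilon^2}+\tau\log\Big(2+\frac\zeta\varepsilon\Big)\Big)$$
communication rounds.

*Proof.* Fix $i$ and $k$, and write $x=x_{i,k}$ and $x^+=x_{i,k+1}$. Put $p=\|x^+-\hat v\|$ and $e=\|\hat w-(x,\alpha\nabla g(x))\|$, so that $\|x^+-x\|\le p+e$. Compare $x^+$ with $x$ in (3), sum over blocks, and use the smoothness of $g$:
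$$
\begin{aligned}
\alpha\big(f(x^+)-f(x)\big)&\le\langle\alpha\nabla g(x)-\hat b,x^+-x\rangle+\frac{\alpha L}2\|x^+-x\|^2-\frac{\theta_k}2p^2+\frac{\theta_k}2e^2\\
&\le e(p+e)+\frac{p^2+e^2}{16}-\frac{p^2}4+\frac{e^2}2\\
&\le-\frac{p^2}8+6e^2.
\end{aligned}
$$
Let $P,E,W$ be the sums of $P_k,E_k,W_k$ over $0\le k<T$, and let $V=\sum_{k=1}^TV_k$. Telescoping gives
$$P/8\le\alpha\Delta+6E.\tag{9}$$

Put $Y=8\kappa^2P+\Gamma W$. Since $V_0=0$, Proposition 4.1 yields
$$V\le Y,\qquad E\le9Y,\qquad W\le W_0+4^{-c}(12Y+P).$$
Choose $C_*$ so that $4^{-c}\Gamma\le\kappa^2$. Then $Y\le9\kappa^2P+\Gamma W_0+12\kappa^2Y$, and hence
$$Y\le18\kappa^2P+2\Gamma W_0.$$
Substitution in (9) gives $P/8\le\alpha\Delta+972\kappa^2P+108\Gamma W_0$. As $972\kappa^2<1/16$, we obtain
$$P+E+V\le C(\alpha\Delta+4^{-c_0}\alpha^2\zeta^2).\tag{10}$$

By Proposition 2.1, $(\theta_k(\hat v-x^+)-\hat b)/\alpha\in\partial^\alpha h(x^+)$. Consequently,
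$$\alpha\,r_\alpha(x^+)\le p+e+\alpha L(p+e)\le2(p+e).$$
Together with (10), this proves (8). The counts follow from Remark 3.2.

Since (10) is uniform in $T$, the random terms in (8) are almost surely summable, so they tend to zero. Along a subsequence $x_{i,k}\to x^*$, there are then $s_k\in\partial^\alpha h(x_{i,k})$ with $s_k\to-\nabla g(x^*)$. Lower semicontinuity lets us pass to the limit in the definition of $\partial^\alpha h$, which gives $r_\alpha(x^*)=0$. ∎

**Remark 4.1.** For convex $h$, take $\hat w_{i,k}=w_{i,k}$. Nonexpansiveness gives Proposition 4.1(a) with $\Gamma=5$, so the same proof applies with $\Lambda$ replaced by $1$, for every $d$.

We now turn to the lower bound. An *algorithm with budget $Q$* lets each agent query the value and gradient of its own cost at up to $Q$ arbitrary points, at any times. The agents know $h$ and the whole network sequence. They may use private and shared randomness, unlimited local computation, and arbitrary messages to their current neighbors. Each agent outputs one point.

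Time $t$ means the period after $t$ rounds. Given $0=t_0<t_1<\dots<t_N$, *phase $l$* consists of the times $t_{l-1},\dots,t_l-1$ and the rounds $t_{l-1}+1,\dots,t_l-1$ between them.

**Proposition 4.2.** There are absolute constants $d_0,L_0,\varepsilon_0>0$ with the following property. Let $d\ge d_0$, and partition the agents into $M$ groups, where $2\le M\le d^{1/4}$. Suppose that each group reaches at most $m/2$ agents in each of $N$ phases.

Then for every $Q$ there are a fixed regularizer $h$ and random costs $g_j$ that satisfy Assumption 3.1 with $L=L_0$, $\Delta=17N$, $x_0=0$ and $\zeta\le1$. For every algorithm with budget $Q$ that stops before time $t_N$, with probability at least $3/4$ all outputs satisfy $r(x)>\varepsilon_0$.

*Proof.* **Step 1: variables and regularizer.** Put
$$d'=\lfloor d/2\rfloor,\qquad\rho=\frac1{32},\qquad K=\big\lceil128\ln\big(8m(Q+1)N^2\big)\big\rceil.$$
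Level $l\in\{1,\dots,N\}$ has variables $y_l\in\mathbb R^K$ and $p_{lk},z_{lk}\in\mathbb R^{d'}$ for $k=1,\dots,K$. Write $\operatorname{avg}_k=\frac1K\sum_k$. In this proof, gradients are taken with respect to the norm
$$\|x\|^2=\sum_l\Big(\|y_l\|^2+\operatorname{avg}_k\big(\|p_{lk}\|^2+\|z_{lk}\|^2\big)\Big).$$
Rescaling coordinates turns it into the standard norm and preserves the blocks.

Let $S$ be a maximal $\frac12$-separated subset of the unit sphere of $\mathbb R^{d'}$. Define
$$h(x)=\frac12\sum_l\operatorname{avg}_k\ \min_{s\in S}\big(\|p_{lk}-\rho s\|^2+\|z_{lk}-\rho s\|^2\big).\tag{11}$$
This is a squared distance to a finite codebook, with blocks of size at most $d$.

**Step 2: hidden data.** For each level, draw a uniform unit vector $a_l\in\mathbb R^K$. For each $(l,k)$, draw a uniform orthonormal frame $o_0,\dots,o_M$ in $\mathbb R^{d'}$. All draws are independent. Suppressing $(l,k)$, define for each group $i$
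$$u_i=o_0+\rho o_i,\qquad u_i^*=o_i-\frac1M\sum_{i'=1}^Mo_{i'}+\frac\rho Mo_0.$$
Direct calculation gives
$$\langle u_i^*,u_{i'}\rangle=0\quad(i\ne i'),\qquad\|u_i^*\|\le1,\qquad\sum_iu_i^*=\rho o_0.\tag{12}$$
Call $s\in S$ *open for agent $j$* at $(l,k)$ if $\langle u^*_{lki},s\rangle\ge1/(64M)$ for some group $i$ that does not reach $j$ in phase $l$.

**Step 3: costs.** Fix the following smooth functions, with profiles independent of the dimension.

- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.
- $\varphi$ takes values in $[0,8]$. Its derivative lies in $[0,1]$, equals $1$ on $[-3,3]$, and vanishes outside $[-4,4]$.
- $\chi$ is radial with values in $[0,1]$. It equals $1$ on the ball of radius $\frac18$ and vanishes outside the ball of radius $\frac15$.

Put $\pi(y)=(1-\psi(\|y\|-3))y$, $\eta_l=\langle a_l,\pi(y_l)\rangle$ and $\eta_0=1$. Note that $\|\pi(y)\|\le4$. Define
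$$G_{lj}(x)=\operatorname{avg}_k\sum_{s\text{ open for }j\text{ at }(l,k)}\chi(z_{lk}/\rho-s).$$
The bumps in the inner sum have disjoint supports, so $0\le G_{lj}\le1$. With $i(j)$ the group of agent $j$, let
$$g_j(x)=\sum_{l=1}^N\Big(\Pi(y_l)-\psi(\eta_{l-1})\,\varphi\big(\operatorname{avg}_k\langle u_{lk,i(j)},p_{lk}\rangle\big)-\beta\,\psi(4G_{lj})\,\varphi(\eta_l)\Big).\tag{13}$$
Here $\Pi(y)=C_\Pi\max\{\|y\|-2,0\}^2$. The absolute constants $C_\Pi$ and $\beta\in(0,1)$ are chosen large and small, respectively, in Step 4. Set $\varepsilon_0=\beta/12$.

The first two derivatives of $G_{lj}$ and $\pi$ are bounded by absolute constants. Hence each term of (13) has a $C$-Lipschitz gradient. Terms of the same type involve disjoint variables, so $\nabla g_j$ is $L_0$-Lipschitz for an absolute $L_0$. Also, $f(0)\le N$ and $\inf f\ge-16N$. At the origin, the gradients differ only through the components $\rho o_i$ of level $1$, so $\zeta\le1$.

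**Step 4: if $r(x)\le\varepsilon_0$, then $\eta_l\ge1$ for all $l$.** The function $h$ is a minimum of finitely many smooth functions. Each limiting subgradient is therefore the gradient of an active one. Choose minimizers $s_{lk}$ in (11) for which the resulting gradient of $f$ has norm at most $\varepsilon_0$.

Assume inductively that $\eta_{l-1}\ge1$, and suppress $l$. The $p_k$-component of this gradient is
$$p_k-\rho s_k-\frac1m\sum_j\varphi'(\cdots)\,u_{k,i(j)}.$$
It follows that $(\operatorname{avg}_k\|p_k\|^2)^{1/2}\le1+2\rho+\varepsilon_0\le2$. All arguments of $\varphi'$ then lie in $[-3,3]$. Thus the subtracted average is a convex combination of the $u_{ki}$, and lies within $\rho$ of $o_{k0}$. The $z_k$-component of the gradient differs from $z_k-\rho s_k$ by at most $C\beta$.

By Markov's inequality, both components have norm at most $2\varepsilon_0$ for at least $3K/4$ indices $k$. For those indices and sufficiently small $\beta$,
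$$\|z_k-\rho s_k\|\le\frac\rho8,\qquad\|p_k+z_k-o_{k0}\|\le3\rho+\frac\rho8+2\varepsilon_0\le\frac18.$$
The codeword $s_k$ maximizes $\langle s,p_k+z_k\rangle$. By maximality of $S$, some $s\in S$ has $\langle s,o_{k0}\rangle\ge\frac78$. Therefore $\langle s_k,o_{k0}\rangle\ge\frac78-\frac14>\frac12$.

By (12), some group $i$ has $\langle u^*_{ki},s_k\rangle\ge1/(64M)$. So $s_k$ is open for every agent that this group does not reach, which is at least half of the agents. We conclude that $\frac1m\sum_jG_{lj}\ge\frac38$. Since $G_{lj}\le1$, at least $m/6$ agents have $G_{lj}\ge\frac14$.

The $y_l$-component of the gradient is $\nabla\Pi(y_l)-H\,D\pi(y_l)'a_l$, where
$$\beta\varphi'(\eta_l)/6\le H\le C.$$
Here we used that the contribution of level $l+1$ to $H$ is nonnegative. For sufficiently large $C_\Pi$, the bound $\varepsilon_0$ on this component forces $\|y_l\|<3$. There $\pi$ is the identity and $\varphi'(\eta_l)=1$. Consequently, $H\ge2\varepsilon_0$ and
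$$\|\nabla\Pi(y_l)-Ha_l\|\le H/2.$$
The vector $\nabla\Pi(y_l)$ is a nonnegative multiple of $y_l$ and vanishes when $\|y_l\|\le2$. Hence $\|y_l\|>2$, and the angle between $y_l$ and $a_l$ is at most $30^\circ$. This gives $\eta_l\ge\sqrt3$ and completes the induction.

**Step 5: each phase reveals at most one level.** Consider an auxiliary run with truncated oracles. During phase $l$, agent $j$ is answered using only these terms of (13): all terms $\Pi$, all terms of levels below $l$, and the second term of level $l$. Count each output as one more query.

Call a query by $j$ in phase $l$ *safe* if
$$\eta_{l'}<\tfrac12\quad\text{and}\quad G_{l'j}<\tfrac18\qquad\text{for all }l'\ge l.\tag{14}$$
Every omitted term vanishes in a neighborhood of a safe query. If all queries of the auxiliary run are safe, induction over the queries shows that the true run coincides with it.

Fix a query by $j$ in phase $l$ of the auxiliary run, and a level $l'\ge l$. Let $I$ be the set of groups that reach $j$ in phase $l'$. Condition on the algorithm's randomness, the data of all other levels, and the vectors $u_{l'ki}$ for $i\in I$ and all $k$.

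These data determine the query. Indeed, if $l'>l$, no answer has yet used level $l'$. If $l'=l$, that level has entered only through the answers of the current phase, in which group $i$ sees only the vectors $u_{lki}$. Only groups in $I$ can have passed such answers to $j$.

Conditionally, $a_{l'}$ is still uniform. By (1), $\eta_{l'}\ge\frac12$ has probability at most $e^{-K/128}$.

For $i\notin I$, the conditional law of $u^*_{l'ki}$ is invariant under orthogonal maps that fix the vectors $u_{l'ki'}$, $i'\in I$. By (12), it is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d'-M$. For each $k$, the query lies in the support of the bump of at most one codeword. By (1), that codeword is open for $j$ with probability at most
$$M\exp\Big(-\frac{d'-M}{2(64M)^2}\Big)\le\frac1{16},$$
provided $d_0$ is large enough, since $M\le d^{1/4}$. These events are conditionally independent over $k$. Hoeffding's inequality gives $\Pr(G_{l'j}\ge\frac18)\le e^{-K/128}$.

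There are at most $m(Q+1)N^2$ choices of agent, phase, query and level $l'$. By the choice of $K$, all queries are safe with probability at least $3/4$. Every output then has $\eta_N<\frac12$, and Step 4 gives $r(x)>\varepsilon_0$. ∎

**Theorem 4.2.** There are absolute constants $c_1,c_2>0$ such that the following holds. Let $m\ge2$, let $d,\tau,Q\ge1$ be integers, and let $\varepsilon^2\le c_1L\Delta$. There are a dimension $n$, a regularizer satisfying Assumption 3.1(b), and a network satisfying Assumption 3.2 with this property.

For every algorithm with budget $Q$ that uses at most
$$c_2\,\tau\Lambda\,\frac{L\Delta}{\varepsilon^2}$$
rounds, there are costs satisfying Assumption 3.1, with $\zeta\le C\varepsilon$, on which all outputs have $r(x)>\varepsilon$ with probability at least $3/4$.

*Proof.* There is an absolute constant $D\ge2$ such that, for every $m$, some symmetric doubly stochastic matrix $A_*$ has a positive diagonal, at most $D$ nonzero entries per row, and $\|A_*-J\|\le\frac12$. A fixed power of the lazy walk on a bounded-degree expander has these properties [26]. Let $A(t)=A_*$ when $\tau$ divides $t$. In all other rounds, let $A(t)$ be the identity and let the graph have no edges. Assumption 3.2 holds.

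Suppose first that $d\ge d_0$, where we may assume $d_0\ge256$. Split the agents as evenly as possible into $M=\min\{m,\lfloor d^{1/4}\rfloor\}$ groups. Put
$$\ell=\max\{0,\lfloor\log_D(M/4)\rfloor\},\qquad t_l=l\tau(\ell+1).$$
Each phase contains $\ell$ active rounds. If $M\ge4$, a group reaches at most $(2m/M)D^\ell\le m/2$ agents. If $M<4$, the groups are singletons and $\ell=0$, so the same bound holds. Proposition 4.2 applies, and $t_N\ge\tau\Lambda N/C$.

If $d<d_0$, then $\Lambda\le C$, and the usual alternating chain suffices. Take $h=0$, two groups of size at least $m/3$, and $t_l=l\tau$. Keep only the variables $y_l$, and let
$$g_j=\sum_{l=1}^N\Big(\Pi(y_l)-\mathbf 1_{\{i(j)\equiv l\ (\mathrm{mod}\ 2)\}}\,\psi(\eta_{l-1})\varphi(\eta_l)\Big).$$
The bounds of Step 3 remain valid. The last paragraph of Step 4 applies with $H\ge\varphi'(\eta_l)/3$, so $r(x)\le\varepsilon_0$ again implies $\eta_N\ge1$.

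In phase $l$ of the auxiliary run, keep all terms $\Pi$ and the levels up to $l$. Each term omitted for agent $j$ contains a factor $\psi(\eta_{l'})$ with $l'\ge l$ and $i(j)\not\equiv l'$. Since a phase has no active round, $a_{l'}$ is independent of that agent's query. Outputs before time $t_{N-1}$ are also independent of $a_N$. The union bound of Step 5 gives the conclusion of Proposition 4.2 with $t_{N-1}$ in place of $t_N$.

In both cases, replace each function $\phi\in\{h,g_1,\dots,g_m\}$ by
$$x\mapsto\frac{L\lambda^2}{L_0}\phi(x/\lambda),\qquad\lambda=\frac{L_0\varepsilon}{L\varepsilon_0}.$$
The smoothness constant becomes $L$, the threshold becomes $\varepsilon$, and $\zeta\le\varepsilon/\varepsilon_0$. The gap is at most $\Delta$ for
$$N=\Big\lfloor\frac{\varepsilon_0^2L\Delta}{17L_0\varepsilon^2}\Big\rfloor,$$
and $N\ge2$ if $c_1$ is small. For small $c_2$, the algorithm stops before time $t_{N-1}$. Averaging over the hidden data gives a fixed choice of costs with the stated failure probability. ∎

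**Remark 4.2.** Applied with $2\varepsilon$, Theorem 4.2 also rules out a mean squared residual of $\varepsilon^2$. Since $\zeta=O(\varepsilon)$ on the hard instances, it matches Theorem 4.1 up to an absolute constant. By Remark 4.1, the factor $\Lambda$ is caused by non-convexity of the regularizer.

**Remark 4.3.** Proposition 4.2 also applies to every fixed connected graph. Let $R$ be the least radius of a ball containing more than half of the agents. For $d\ge\max\{d_0,m^4\}$, singleton groups and $t_l=lR$ give a lower bound of order $RL\Delta/\varepsilon^2$. On a vertex-transitive graph, any two balls of radius $R$ intersect, so $2R$ is at least the diameter. On every such graph, it is therefore optimal in order to aggregate the gradients at one agent and run the centralized method.

## V. Example

This example, worked out in closed form, shows that more consensus steps alone do not resolve the difficulty. Take $n=1$, $m=2$, $L=1$, $x_0=0$ and
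$$g_1(x)=-x,\qquad g_2(x)=x,\qquad h(x)=\big||x|-1\big|,\qquad A(t)=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.$$
The critical points are $\pm1$. Run the iteration of [5] with step-size $\alpha=1/16$ and any finite number $n_k\ge1$ of consensus steps at iteration $k$. For $0<v\le1-\alpha$, we have $\operatorname{prox}_{\alpha,h}(v)=v+\alpha$. Induction gives $x_{2,k}=-x_{1,k}$ and
$$x_{1,k+1}=\alpha+2^{-n_k}(x_{1,k}+\alpha)\in[\alpha,3\alpha].$$
The agents never agree, and $r(x_{1,k})=r(x_{2,k})=r(\bar x_k)=1$ for all $k\ge1$. On the same problem, Theorem 4.1 shows that (6) reaches consensus and approaches $\{\pm1\}$ almost surely, with a fixed number of rounds per iteration.

## VI. Conclusion

This paper has shown that non-convex regularizers multiply the worst-case communication complexity of composite optimization by $\Theta(\log(2\min\{m,d\}))$. The factor is constant for blocks of bounded size and of order $\log m$ for unrestricted regularizers.

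The algorithm uses shared randomness and a known bound on $\tau$. The lower bound is a high-dimensional worst case over regularizers, and it does not cover the weaker Clarke notion of criticality. It remains open whether the logarithm is needed for rank or cardinality constraints in particular, and whether a deterministic algorithm attains the same rate when $d=1$.
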